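\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}

\title{\LARGE Sharp Bounds on VCG Collusion and Shill Bidding\\
in Zonal Markets with Bounded Blocks\\ and in Convex Nodal Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In the Vickrey-Clarke-Groves mechanism, the gain from collusion and shill bidding is at most a coefficient times the cost that the manipulators' bids save the operator. Karaca and Kamgarpour expressed this coefficient through a supermodularity ratio, and their general estimate of it deteriorates as bidders are added. We consider markets with linear constraints, separable convex operator costs, and bids composed of single-product units. We determine the best coefficient that is valid for all loads, limits and prices on a given network. In a zonal market traded in whole lots, with $k$ interconnectors and competing units of at most $\Delta$ lots, it is at most $(k+1)(\Delta-1)-\min\{k,\Delta-1\}$, with equality on star networks. Here prices may be arbitrarily nonconvex, and the manipulators may use any number of identities and units of any size. In a DC power flow market with convex units, the coefficient is at most the size of the largest set of limited lines containing neither a cycle nor a cut. This bound is also attained.
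\end{abstract}

\section{Introduction}

Many electricity markets are reverse auctions. The operator collects bids from the generators and buys the cheapest supply that the network can deliver. This dispatch is efficient when the bids reflect the true costs. The Vickrey-Clarke-Groves (VCG) mechanism~\cite{vickrey,clarke,groves} is an attractive payment rule for such markets, because no generator acting alone can do better than to report its costs.

This guarantee does not extend to generators that coordinate their bids, or to one generator that bids under several names~\cite{ausubel,yokoo}. Collusion of losing bidders and shill bidding are unprofitable when the optimal cost is a supermodular function of the set of bidders. That is the case for convex bids under polymatroid constraints~\cite{kswk}. Block bids and start-up costs violate the first of these conditions, and line limits in a meshed grid violate the second.

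Karaca and Kamgarpour~\cite{kk} bounded the damage when supermodularity fails. They proved that losing colluders, or a shill bidder, gain at most $\gamma_{\text{sup}}^{-1}-1$ times the cost saved by their bids, where $\gamma_{\text{sup}}$ is the supermodularity ratio of the market. The ratio has to hold for every bid profile, including the one that the manipulators design. Their general estimate is $\gamma_{\text{sup}}\geq 1/k_{\text{feas}}$, where $k_{\text{feas}}$ is the largest number of bidders that the market can do without. The certified coefficient therefore grows with every redundant bidder and every false name. The sharper values reported in~\cite{kk} come from sampled bid profiles.

Related results are known for combinatorial auctions. Lehmann, Lehmann and Nisan~\cite{lln} showed that shill bidding does not pay if the opponents' combined valuation is submodular, and we follow them in placing the main hypothesis on the opponents. Sher~\cite{sher} studied optimal shill bids against a known aggregate bid. Alkalay-Houlihan and Vetta~\cite{av} bounded the welfare lost to false names for nearly submodular bidders. The literature on frugality~\cite{talwar} relates VCG payments to combinatorial structure, but it concerns overpayment under truthful bids.

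We ask for the best possible coefficient, and for its value in terms of quantities that the operator knows before the auction. We treat markets with linear constraints and separable convex operator costs. Bids are portfolios of single-product units, which are either convex, or arbitrary but traded in whole lots. We obtain three results. First, the best coefficient valid for all instances on a network is $\kappa-1$, where $\kappa$ is a combinatorial invariant that we call the exchange number. The bound covers the gain and the welfare loss together. It applies to any coalition with any number of identities, the gain being measured against a single truthful joint bid. Second, for zonal markets with $k$ interconnectors, in which the competitors' units have at most $\Delta$ lots, we prove
\[
\kappa-1\leq (k+1)(\Delta-1)-\min\{k,\Delta-1\},
\]
and equality is attained for every $k$ and $\Delta$. This is our main result. It needs no convexity of the bids and no bound on the manipulators' units. Third, for DC power flow markets with convex units, we give a sharp bound on $\kappa$ that depends only on the position of the limited lines in the grid. Neither bound involves the number of bidders or identities. We know of no earlier bound with this property for nonconvex bids on a network.

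Section~\ref{sec:mech} describes the markets and the manipulations. Section~\ref{sec:main} identifies the best coefficient in Theorem~\ref{thm:main}, and bounds it for the two network models in Theorems~\ref{thm:zonal} and~\ref{thm:dc}. Section~\ref{sec:num} applies the results to examples.

\section{Mechanism framework}\label{sec:mech}

An operator buys $t$ types of supply from a finite set of bidders $L$. Quantities lie in $\F$, where $\F=\Z$ if supply is traded in whole lots and $\F=\R$ if it is divisible. Bidder $l$ has a true cost $c_l:\X_l\to\R_+$ and submits a bid $b_l:\hat\X_l\to\R_+$. Both domains are subsets of $\F_+^t$ containing $0$, and both functions vanish at $0$. We write $\C$ for the truthful profile. A bid profile $\B$ is cleared by
\begin{equation}\label{eq:model}
\begin{split}
J(\B)=&\min_{x,y}\ \sum_{l} b_l(x_l)+\sum_j d_j(y_j)\\
&\ \mathrm{s.t.}\ \ A\Big(\sum_l x_l-q\Big)+Ey=0,\quad x_l\in\hat\X_l,\quad y_j\in Y_j\cap\F.
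\end{split}
\end{equation}
Here $q\in\F_+^t$ is the load. The operator controls finitely many variables $y_j$, each with a closed interval $Y_j$ of allowed values and a convex cost $d_j$. We call the pair of matrices $(A,E)$ the \textit{network}. An \textit{instance} on the network specifies all the remaining data. We assume that $Az\neq0$ for every nonzero $z\geq0$, and that feasible problems attain their minima. Infeasible problems have value $\infty$. Problem~\eqref{eq:model} is the linearly constrained case of the model in~\cite{kk}, with a separable convex operator cost.

Let $x^*$ be the optimal allocation chosen by the operator, and let $\B_{-l}$ be the profile without bidder $l$. The VCG mechanism pays
\[
p_l(\B)=b_l(x_l^*)+J(\B_{-l})-J(\B).
\]

\subsection{Networks and bids}

In a \textit{zonal market}, $\F=\Z$ and the types are zones, joined in any pattern by $k$ interconnectors. The operator controls the flow on each interconnector and an injection in each zone. The injection models second stage purchases or the disposal of a surplus, and it may be fixed to zero. In each zone, supply plus injection minus load must equal the net export. The two directions of an interconnector may have different limits. The case of one zone and $k=0$ is the procurement of a single product.

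In a \textit{nodal market}, $\F=\R$ and the types are the buses of a grid, which is a connected simple graph with positive line susceptances. Some of the lines have limits. The variables $y$ are the flows on these lines and, again, an injection at each bus. The net injections must sum to zero, and each flow variable must equal the DC power flow that they induce. Unlimited lines carry no cost.

A \textit{unit} supplies one type and has a nonnegative price function vanishing at $0$. If $\F=\Z$, this is an arbitrary function on a finite subset of $\Z_+$ containing $0$, and the largest element of this subset is the \textit{size} of the unit. Thus, all-or-nothing blocks, minimum outputs and start-up costs are allowed. If $\F=\R$, the price is continuous and convex on an interval $[0,\bar x]$.

A \textit{portfolio bid} consists of finitely many independent units, possibly of different types. It prices a vector by the cheapest way to produce it from these units. For $\F=\Z$, a convex bid for one type on $\{0,\dots,\bar x\}$ is a portfolio of units of size one, however large $\bar x$ is. A bid $b$ is \textit{curtailable} if, whenever it offers $x$, it also offers every $x'\in\F_+^t$ with $x'\leq x$ at a price $b(x')\leq b(x)$. A curtailable bid may be nonconvex and may couple the types.

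\subsection{Gain and loss from a manipulation}

In a \textit{manipulation}, a set $K\subseteq L$ withdraws its truthful bids and submits bids $\B_S$ under a finite set $S$ of identities. The other bidders are the \textit{competitors}, and $\B=(\C_{-K},\B_S)$ is the resulting profile.\footnote{If the competitors are not truthful, $\C_{-K}$ stands for their submitted bids, and welfare is measured by these bids.} We assume that $J(\C_{-K})<\infty$ and that $K$ can deliver the total $z^*=\sum_{i\in S}x_i^*$ awarded to its identities. Let $c_K(z^*)$ be the least true cost at which it can do so. Let $V=J(\B)-\sum_{i\in S}b_i(x_i^*)$ be the cost incurred by the competitors and the operator. The \textit{gain} and the \textit{welfare loss} are
\[
G=\sum_{i\in S}p_i(\B)-c_K(z^*)-[J(\C_{-K})-J(\C)],\qquad
\Lambda=c_K(z^*)+V-J(\C)\geq0.
\]
The term in brackets is what $K$ would earn with one truthful joint bid. It is zero for a group of losers, and it is the truthful VCG utility if $K$ is a single bidder. Hence, $G$ includes both quantities bounded in~\cite[Theorem~1]{kk}. Adding the two definitions gives
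\begin{equation}\label{eq:id}
\begin{split}
G+\Lambda&=\sum_{i\in S}p_i(\B)-[J(\C_{-K})-V]\\
&=\sum_{i\in S}[J(\B_{-i})-J(\B)]-[J(\C_{-K})-J(\B)].
\end{split}
\end{equation}

The supermodularity ratio of~\cite{kk} is the largest $\gamma_{\text{sup}}$ such that removing a set of bidders always costs at least $\gamma_{\text{sup}}$ times the sum of the costs of removing its members individually. Let $\B_K^0$ be the profile in which each $l\in K$ offers $\X_l$ at price zero. In our notation, the bound of~\cite{kk} is
\begin{equation}\label{eq:old}
G\leq[\gamma_{\text{sup}}^{-1}-1][J(\C_{-K})-J(\B)]\leq[\gamma_{\text{sup}}^{-1}-1][J(\C_{-K})-J(\C_{-K},\B_K^0)].
\end{equation}

\section{Sharp Bounds on Collusion and Shill Bidding}\label{sec:main}

We compare the optimal dispatches with and without the manipulators, and cut their difference into pieces that can be carried out independently. Such sign-compatible decompositions are due to Rockafellar~\cite{rockafellar} for real vectors and to Graver~\cite{graver} for integer vectors. The relevant quantity is the number of units whose output can fall within one piece.

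\begin{definition}\label{def:red}
A \textup{redispatch} consists of finitely many \textup{steps}, each with a type $\tau_\nu$ and a nonzero value $s_\nu\in\F$, and a vector $\eta$ with entries in $\F$, such that
\begin{equation}\label{eq:red}
A\sum_\nu s_\nu e_{\tau_\nu}+E\eta=0,
\end{equation}
where $e_\tau$ is a standard basis vector. A \textup{part} is obtained by multiplying each $s_\nu$ and each $\eta_j$ by its own factor in $[0,1]$ so that~\eqref{eq:red} still holds. If $\F=\Z$, the factors of the steps must be $0$ or $1$, and $\eta$ must remain integral. A nonzero redispatch is \textup{irreducible} if its only parts are its multiples by $\lambda\in[0,1]\cap\F$.

The \textup{exchange number} $\kappa$ of a network is the supremum of the number of negative steps in an irreducible redispatch. If $\F=\Z$, we fix an integer $\Delta\geq1$ and count only redispatches with $s_\nu\leq\Delta$ for all $\nu$.
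\end{definition}

Two steps $+1$ and $-1$ of the same type show that $\kappa\geq1$. For $\F=\R$, a redispatch $g$ is irreducible exactly when the solutions of~\eqref{eq:red} supported on its nonzero coordinates form a line. Indeed, any such solution $g'$ outside the span of $g$ gives the part $g/2+\epsilon g'$ for small $\epsilon>0$, and the converse is immediate.

Our first theorem shows that the exchange number determines the best coefficient in~\eqref{eq:old}.

\begin{theorem}\label{thm:main}
Consider the VCG mechanism for~\eqref{eq:model} on a network with $\kappa<\infty$. Suppose that the competitors submit portfolio bids, with units of size at most $\Delta$ if $\F=\Z$.
\begin{itemize}
\item[(i)] Every manipulation by portfolio bids, with units of any size, satisfies
\[
G+\Lambda\leq[\kappa-1][J(\C_{-K})-J(\B)].
\]
\item[(ii)] Every manipulation in which each bid is a portfolio bid or a curtailable bid satisfies
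\[
G+\Lambda\leq[\kappa-1][J(\C_{-K})-J(\C_{-K},\B_K^0)].
\]
\item[(iii)] For every $\epsilon>0$, there is such an instance on the network, and a manipulation by portfolio bids, for which both cost differences above equal $1$, $G=\kappa-1-\epsilon$ and $\Lambda=\epsilon$. The set $K$ can be a group of losers or a single shill bidder.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take optimal dispatches for $\B$ and for $\C_{-K}$, specified unit by unit. In the second, all units of $S$ produce zero. Passing from the first to the second is a redispatch, with one step for each unit whose output changes. The steps of $S$ are negative. If $\F=\Z$, those of the competitors are at most~$\Delta$.

This redispatch is a finite sum of irreducible parts, which we call pieces. For $\F=\Z$, split a reducible redispatch into a nontrivial part and its complement, and use induction on the number of steps plus $\|\eta\|_1$. For $\F=\R$, use the theorem of~\cite{rockafellar}: every vector in a subspace of $\R^n$ is a sum of vectors of minimal support in that subspace, whose nonzero entries agree with it in sign.

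Let $\nu$ range over the units and operator variables that change. Let $\omega_\nu$ be the change in the cost of $\nu$, and let $\lambda_{r\nu}$ be its factor in piece $r$, so that $\sum_r\lambda_{r\nu}=1$. Set $w_r=\sum_\nu\lambda_{r\nu}\omega_\nu$. Then
\[
\sum_r w_r=J(\C_{-K})-J(\B).
\]
Apply any set $P$ of pieces to the first dispatch. Each variable stays between its two optimal values. If $\F=\Z$, each unit takes one of these two values and $y$ stays integral. The result is therefore feasible. Its cost is at most $J(\B)+\sum_{r\in P}w_r$, since only variables with convex costs take intermediate values. Taking $P=\{r\}$, the optimality of the first dispatch gives $w_r\geq0$.

For $i\in S$, let $P_i$ be the set of pieces containing a step of a unit of $i$. Applying $P_i$ brings all units of $i$ to zero. Hence,
\begin{equation}\label{eq:key}
\sum_{i\in S}[J(\B_{-i})-J(\B)]\leq\sum_{i\in S}\sum_{r\in P_i}w_r\leq\kappa\sum_r w_r=\kappa[J(\C_{-K})-J(\B)].
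\end{equation}
The second inequality holds because $w_r\geq0$ and a piece has at most $\kappa$ negative steps. Substituting~\eqref{eq:key} into~\eqref{eq:id} proves part (i).

(ii) We replace each $b_i$ by a portfolio $\bar b_i$ with zero prices. If $b_i$ is curtailable, $\bar b_i$ offers all vectors in $\F_+^t$ below $x_i^*$. Otherwise, we keep the units of $b_i$. Each one offers its dispatched output, as an all-or-nothing block if $\F=\Z$ and as an upper limit if $\F=\R$. In both cases, $\bar b_i$ offers $x_i^*$, and everything it offers is available under $b_i$ for at most $b_i(x_i^*)$. Thus, for $R\subseteq S$,
\[
J(\C_{-K},\B_R)\leq J(\C_{-K},\bar\B_R)+\sum_{i\in R}b_i(x_i^*).
\]
Let $\bar\B=(\C_{-K},\bar\B_S)$. The choice $R=S$ gives $V\leq J(\bar\B)$. Equality holds, since the original dispatch costs $V$ under $\bar\B$. The choice $R=S\setminus\{i\}$ then gives $p_i(\B)\leq J(\bar\B_{-i})-J(\bar\B)$. We obtain
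\begin{align*}
G+\Lambda&\leq\sum_{i\in S}[J(\bar\B_{-i})-J(\bar\B)]-[J(\C_{-K})-V]\\
&\leq[\kappa-1][J(\C_{-K})-V]\\
&\leq[\kappa-1][J(\C_{-K})-J(\C_{-K},\B_K^0)].
\end{align*}
The first line uses~\eqref{eq:id}, and the second is~\eqref{eq:key} for $\bar\B$. The third holds because $K$ can deliver $z^*$, so that $J(\C_{-K},\B_K^0)\leq V$.

(iii) Take an irreducible redispatch that attains $\kappa$. For each step, create a bidder with one unit offering $|s_\nu|$ of type $\tau_\nu$, as a block if $\F=\Z$ and as an upper limit if $\F=\R$. Let $K$ consist of the bidders with negative steps. Let the load be their total offer, and let $Y_j$ be the interval between $0$ and $\eta_j$.

One feasible dispatch has $K$ serve the load with $y=0$. Every feasible dispatch differs from it by a part of the redispatch, hence by a multiple $\lambda\in[0,1]\cap\F$. By our assumption on $A$, there is a positive step or a nonzero $\eta_j$. We can therefore choose nonnegative linear costs for the competitors and for $y$ whose total is $\lambda$. Give each member of $K$ a linear true cost, equal to $(1+\epsilon)/\kappa$ for its full offer.\footnote{To keep~\eqref{eq:model} feasible when a competitor is removed from $\C_{-K}$, one may add a sufficiently expensive duplicate of each competitor. This changes none of the values computed here.}

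Under truthful bids, $\lambda=1$ is the unique optimum. Thus, $K$ loses and $J(\C)=J(\C_{-K})=1$. If the members bid zero, then $\lambda=0$ and $J(\B)=J(\C_{-K},\B_K^0)=0$. Removing any one member forces $\lambda=1$, so each is paid $1$. This gives $G=\kappa-1-\epsilon$ and $\Lambda=\epsilon$. The computation is the same if one bidder owns these $\kappa$ units and offers them under different names.
\end{proof}

By part (iii), no smaller coefficient is valid for all instances on the network, even for the gain alone. For one fixed load and set of limits, the true value of $\gamma_{\text{sup}}^{-1}$ may be smaller than $\kappa$. If it is known, then~\eqref{eq:id} allows us to use the smaller of the two.

The same proof applies to double-sided auctions, which were left open in~\cite{kk}. A \textit{buying unit} is defined like a unit, but with nonpositive quantities and prices of any sign. Its size is its largest absolute quantity.

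\begin{corollary}\label{cor:double}
Let portfolios also contain buying units, under the other assumptions of Theorem~\ref{thm:main}. Part (i) remains true if the identities only sell. If they also buy, it holds with the coefficient $2\kappa-1$, provided that for $\F=\Z$ their units have size at most $\Delta$.
\end{corollary}

\begin{proof}
Neither~\eqref{eq:id} nor the proof of~\eqref{eq:key} uses the signs of the prices or of the competitors' quantities. This gives the first claim. In the second case, the negative of each piece is also counted in Definition~\ref{def:red}. Hence, a piece has at most $2\kappa$ steps, and~\eqref{eq:key} holds with $2\kappa$.
\end{proof}

It remains to evaluate the exchange number. For zonal markets we need some facts about finite multisets $Q$ of integers. Write $\Sigma Q$ for the sum of $Q$. A \textit{subsum} is the sum of a sub-multiset, possibly the empty one. We call $Q$ \textit{zero-sum-free} if no nonempty sub-multiset has sum zero. We call a nonempty $Q$ \textit{minimal zero-sum} if $Q$ itself is the only such sub-multiset.

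\begin{proposition}\label{prop}
Let $Q$ consist of nonzero integers that are at most $\Delta$. Suppose that $n$ terms are negative and $m$ terms equal $1$.
\begin{itemize}
\item[(i)] If $Q$ is zero-sum-free and $\alpha<\beta$ are consecutive subsums in $[0,\Sigma Q]$, then $\beta-\alpha\leq\Delta-n$.
\item[(ii)] If $Q$ is zero-sum-free, $\Sigma Q>0$ and $n\geq1$, then $n+m\leq\Delta-1$. In case of equality, both $1$ and $-1$ are subsums.
\item[(iii)] If $Q$ is minimal zero-sum, then $n\leq\Delta-\min\{m,\Delta-1\}$.
\item[(iv)] If $Q$ is zero-sum-free and $\Sigma Q>0$, then $Q$ can be partitioned into groups with sums in $[1,\Delta]$. If $1$ is a subsum, one group can be chosen with sum $1$.
\end{itemize}
\end{proposition}

We prove the proposition in the appendix. The weaker bound $n\leq\Delta$ in (iii) is Lambert's theorem~\cite{lambert}; see~\cite{sissokho} for its history and for other refinements. The next theorem extends Lambert's bound from a single multiset to a network of multisets.

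\begin{theorem}\label{thm:zonal}
For every $\Delta\geq1$, the network of a zonal market with $k\geq0$ interconnectors satisfies
\begin{equation}\label{eq:zonal}
\kappa-1\leq(k+1)(\Delta-1)-\min\{k,\Delta-1\}.
\end{equation}
Equality holds for the star with $k$ interconnectors. Hence, for the bids allowed in Theorem~\ref{thm:main}, the right-hand side is the best coefficient valid for all zonal markets with $k$ interconnectors.
\end{theorem}

\begin{proof}
Write $D=\Delta-1$. A \textit{configuration} is a directed multigraph with a positive integer amount $a_e$ on each arc and a multiset $Q_v$ of nonzero integers at most $\Delta$ at each node. We require $\Sigma Q_v$ to equal the amount leaving $v$ minus the amount entering $v$. A part selects sub-multisets and integer amounts in $[0,a_e]$ that obey the same balance. A nonempty configuration is irreducible if its only parts are the empty one and the whole.

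An irreducible redispatch gives an irreducible configuration. The arcs are the nonzero flow changes. The multiset $Q_v$ contains the steps in zone $v$, together with the change of the operator's injection, split into copies of $+1$ or into copies of $-1$. It therefore suffices to prove that an irreducible configuration with at most $k$ arcs, $N$ negative terms and $m$ terms equal to $1$ satisfies
\begin{equation}\label{eq:phi}
N\leq\Phi(k,m):=(k+1)D+1-\min\{D,k+m\}.
\end{equation}
The function $\Phi$ is nondecreasing in $k$, nonincreasing in $m$, and at least $kD+1$.

\smallskip
\textit{Normalization.} Call $v$ a source if $\Sigma Q_v>0$ and a sink if $\Sigma Q_v<0$. If there is a directed cycle, one lot sent around it is a part. It is then the whole configuration, and $N=0$. Otherwise, repeatedly take a maximal directed path of arcs with positive remaining amounts, and subtract its smallest amount along it. Each round exhausts an arc, so we obtain at most $k$ paths. By maximality, each round moves the remaining imbalances at the two ends towards zero without passing it. Every path thus runs from a source to a sink.

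Replace each path by one arc, and merge parallel arcs. A part of the new configuration can be routed along the paths, giving a part of the old one with the same terms. It therefore contains no terms or all terms. Since every new arc runs from a source to a sink, its amounts are then all zero or all full. So the new configuration is irreducible. We may now assume that all arcs run from sources to sinks and that none are parallel. We use induction on their number $k$.

For $k=0$, the configuration is one minimal zero-sum multiset, and~\eqref{eq:phi} is Proposition~\ref{prop}-(iii). Let $k\geq1$. Every $Q_v$ is zero-sum-free, since a nonempty zero-sum sub-multiset would be a part that uses no arc. In particular, isolated nodes have no terms and can be deleted.

\smallskip
\textit{Contraction.} Suppose that a node $v$ meets exactly one arc $e$. Partition $Q_v$ into groups whose sums are at most $\Delta$ and have the sign of $\Sigma Q_v$. Delete $v$ and $e$, and add the group sums as terms at the other end of $e$. The sum of any collection of groups has absolute value at most $a_e$ and can be sent along $e$. Hence, a nontrivial part of the contracted configuration would give a nontrivial part of the original one. The contracted configuration is thus irreducible, and its counts satisfy $N'\leq\Phi(k-1,m')$ by induction. With $r=1+m-m'$, we have
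\[
\Phi(k,m)-\Phi(k-1,m')=D-\big[\min\{D,k+m\}-\min\{D,k+m-r\}\big].
\]
The term in brackets is at most $D$ and at most $\max\{r,0\}$. So~\eqref{eq:phi} follows if the groups satisfy
\begin{equation}\label{eq:goal}
N'=N\qquad\text{or}\qquad N-N'\leq D-\max\{r,0\}.
\end{equation}
Let $n_v$ and $m_v$ count the negative terms and the ones in $Q_v$. We distinguish three cases.

\smallskip
(1) \textit{A source $v$ has degree one.} If $n_v=0$, use singleton groups, so that $N'=N$. Otherwise, use the groups of Proposition~\ref{prop}-(iv), so that $N-N'=n_v$ and $r\leq1+m_v$. Proposition~\ref{prop}-(ii) gives $n_v+m_v\leq D$. If this inequality is strict, then $n_v+r\leq D$. If it is an equality, one group can be given the sum $1$. Then $r\leq m_v$, and again $n_v+r\leq D$. Together with $n_v\leq D$, this proves~\eqref{eq:goal}.

\smallskip
(2) \textit{A sink $v$ has degree one.} All groups have negative sums, so $r=1+m_v$. Let $Q'$ consist of all positive terms of $Q_v$ and an inclusion-minimal collection of negative terms that makes $\Sigma Q'<0$. Let $n'$ be the size of this collection. The terms outside $Q'$ form singleton groups. If $n'=1$, use $Q'$ as one group, so that $N'=N$.

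If $n'\geq2$, deleting one negative term from $Q'$ leaves a nonempty multiset whose sum is nonnegative, and hence positive. Proposition~\ref{prop}-(ii) gives $n'-1+m_v\leq D$. If this inequality is strict, use $Q'$ as one group, so that $N-N'=n'-1\leq D-r$. If it is an equality, a proper sub-multiset of $Q'$ has sum $-1$. Its complement in $Q'$ is nonempty and has sum at most zero, hence a negative sum. Using these two groups gives $N-N'=n'-2=D-r$. In each case~\eqref{eq:goal} holds.

\smallskip
(3) \textit{All degrees are at least two.} We show directly that $N\leq kD$. Fix a sink $u$. For each arc $e=(v,u)$, choose $R_e\subseteq Q_v$ with the largest sum not exceeding $a_e$. Since $0<a_e<\Sigma Q_v$, Proposition~\ref{prop}-(i) gives
\[
0\leq a_e-\Sigma R_e\leq D-n_v.
\]
Partition each nonempty $R_e$ as in Proposition~\ref{prop}-(iv). Let $\tilde Q$ consist of $Q_u$ and all these group sums. A nonempty zero-sum sub-multiset of $\tilde Q$ would give a nonempty part that uses only arcs into $u$. This part would not be the whole, because the neighbors of $u$ have other arcs. Thus, $\tilde Q$ is zero-sum-free, and $\rho=-\Sigma\tilde Q=\sum_e(a_e-\Sigma R_e)$ satisfies
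\begin{equation}\label{eq:rho}
1\leq\rho\leq\sum_{v\to u}(D-n_v).
\end{equation}
In particular, $D\geq1$. Appending the term $\rho$ to $\tilde Q$ gives a minimal zero-sum multiset. Proposition~\ref{prop}-(iii), with $\max\{\rho,\Delta\}$ in place of $\Delta$, shows that $n_u\leq\max\{\rho,\Delta\}$, and that $n_u\leq D$ if $\rho=1$. Therefore,
\[
n_u\leq\max\Big\{\rho,\,D+\frac{\rho}{2}\Big\}\leq\sum_{v\to u}\Big(D-\frac{n_v}{2}\Big).
\]
The second inequality follows from~\eqref{eq:rho}, from $D-n_v/2=D/2+(D-n_v)/2$, and from the fact that $u$ has at least two neighbors. Now sum over all sinks. Each source appears at least twice on the right, so
\[
\sum_{u\text{ sink}}n_u\leq kD-\sum_{v\text{ source}}n_v.
\]
This gives $N\leq kD$, and completes the proof of~\eqref{eq:phi} and~\eqref{eq:zonal}.

\smallskip
\textit{Equality.} In each of the $k$ outer zones of the star, take one step $+\Delta$ and $D$ steps $-1$, and raise the export to the center by one lot. The operator's injections do not change. In any part, the selected steps of an outer zone sum to $0$ or $1$. This forces it to select none or all of them.

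If $k\geq\max\{D,1\}$, put one step $-k$ at the center. A part then contains everything or nothing, and there are $kD+1$ negative steps. If $k<D$, put $\Delta-k$ steps $-D$ and $D-k$ steps $+\Delta$ at the center. Consider a part with $k'$ outer zones and $n'$ negative central steps. The balance at the center gives $k'+n'\equiv0\pmod\Delta$. Since $k'\leq k$ and $n'\leq\Delta-k$, both numbers are zero or both are maximal. The balance then shows that the part is empty or whole. Here there are $kD+\Delta-k$ negative steps. Both counts equal $\Phi(k,0)$. In the remaining case $k=D=0$, equality follows from $\kappa\geq1$.
\end{proof}

Theorem~\ref{thm:zonal} gives the coefficient $\Delta-1$ for a single product, and the worst-case coefficient $k(\Delta-1)$ once $k\geq\Delta-1$. For $\Delta=1$ the coefficient vanishes on every zonal network, in agreement with the known results for substitutes~\cite{lln,kswk}. The count of ones in~\eqref{eq:phi} is what makes the induction exact. A contraction can absorb $\Delta-1$ negative terms only by creating a term $+1$, and that term leaves less room for negative terms later.

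We now turn to nodal markets. Let $h$ be the largest size of a set of limited lines that contains no cycle and whose removal leaves the grid connected.

\begin{theorem}\label{thm:dc}
For all positive susceptances, the network of a nodal market satisfies
\[
\min\{h,1\}\leq\kappa-1\leq h.
\]
In particular, $\kappa=1$ if and only if no limited line lies on a cycle. For every value of $h$, there is a grid on which $\kappa-1=h$ for all positive susceptances.
\end{theorem}

\begin{proof}
Take an irreducible redispatch with $N\geq2$ negative steps. Each bus carries at most one step or changed operator injection. Otherwise, a shift between two of them would solve~\eqref{eq:red}, and the redispatch would be a multiple of this shift, with $N\leq1$. Let $\pi$ be the change in net injections, and let $T$ be its support. Then $\pi$ has at least $N$ negative entries.

Let $W$ be the space of injections that are supported on $T$ and sum to zero. Its dimension is $|T|-1$, and each line flow is a linear form on it. By irreducibility, the flows on limited lines that vanish at $\pi$ have the span of $\pi$ as their common kernel. Among these lines we can thus choose a set $H$ of $|T|-2$ lines whose flows are linearly independent on $W$. Kirchhoff's voltage law shows that $H$ contains no cycle.

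Suppose that removing $H$ leaves $c$ components. We claim that each contains a bus with $\pi_v>0$. This is clear for $c=1$. For $c\geq2$, the flows leaving a component sum to its total injection. By independence, the component must meet $T$. These flows vanish at $\pi$, so the entries of $\pi$ in the component sum to zero, and one of them is positive. Hence, $N\leq|T|-c$. Restoring $c-1$ suitable lines of $H$ reconnects the grid, so
\[
h\geq|H|-(c-1)=|T|-c-1\geq N-1.
\]

For the lower bound, let a limited line $uv$ lie on a cycle, and let $w$ be a third bus of that cycle. Let $\phi$ be the phase angles caused by a unit transfer from $u$ to $v$. The cycle joins $w$ to each of $u$ and $v$ while avoiding the other, so the maximum principle gives $\phi_u>\phi_w>\phi_v$. Write $\phi_w=\alpha\phi_u+(1-\alpha)\phi_v$ with $0<\alpha<1$. Since the susceptance matrix is symmetric, the flow on $uv$ under a balanced injection $\pi$ is a fixed nonzero multiple of $\phi^\top\pi$. The balanced injections on $\{u,v,w\}$ with no flow on $uv$ are therefore the multiples of $e_w-\alpha e_u-(1-\alpha)e_v$. This is an irreducible redispatch with two negative steps.

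Finally, take a path of $h$ limited lines, and join each of its $h+1$ buses to a hub by an unlimited line. The flows on the path vanish exactly when its buses have equal angles. The corresponding injections form a line, and they have the same sign at all $h+1$ buses. Hence, $\kappa=h+1$.
\end{proof}

The number $h$ is the largest size of a common independent set of the graphic and cographic matroids, restricted to the limited lines. It can thus be computed in polynomial time. If all lines are limited, it is the largest distance between two spanning trees, studied in circuit theory by Kishi and Kajitani~\cite{kishi}.

Some restriction on the manipulators' bids is necessary in nodal markets with $h\geq1$. In the instance of Theorem~\ref{thm:main}-(iii), which has at least two colluders, make their offers all-or-nothing and split one of them among $n$ identities. Every identity is still paid $1$, while the cost saved remains $1$. Thus, no coefficient independent of the number of identities covers such bids.

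\section{Numerical Examples}\label{sec:num}

We now evaluate the bounds on a small zonal market and on examples from~\cite{kk}. In each case the coefficient follows from the network and the lot size, without solving any dispatch problem.

\subsection{Two examples for Theorems~\ref{thm:main} and~\ref{thm:zonal}}

The first example of~\cite{kk} procures $800$ MW from offers of $400$ MW and $800$ MW. With lots of $400$ MW, we have $k=0$ and $\Delta=2$, so the coefficient is $1$. For the three bidders of that example, this agrees with $k_{\text{feas}}-1$. With $100$ such bidders, one of whom offers $800$ MW, the coefficient $k_{\text{feas}}-1$ rises to $98$. Ours remains $1$.

Next, take a central zone with a load of $800$ MW and two outer zones with loads of $400$ MW. Each outer zone can export up to $400$ MW to the center and cannot import. The operator's injections are zero. In each outer zone, a competitor offers a block of $800$ MW for $\$300$. Three further bidders, one per zone, own blocks equal to the local load, with a total true cost of $\$600+\epsilon$. The only feasible dispatches accept both competitors or all three local blocks, so the local bidders lose. If they all bid zero, each receives $\$600$. They gain $\$1200-\epsilon$ on a saving of $\$600$, which matches the coefficient $2$ given by~\eqref{eq:zonal} for $k=\Delta=2$.

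\subsection{IEEE test systems with line limits}

In the $14$-bus study of~\cite{kk}, the limited lines join bus $1$ to buses $2$ and $5$. Each lies on a cycle, but removing both isolates bus $1$, so $h=1$. In the $118$-bus study, the limited lines are $5$--$6$ and $9$--$10$. The first lies on a cycle, and the second is the only line at bus $10$. Again, $h=1$.

Theorem~\ref{thm:dc} gives $\kappa=2$ for both networks. Against convex portfolio bids, a manipulation by convex portfolio bids therefore gains at most the cost that it saves. This holds for any loads and any number of bidders and identities, and it is attained in the limit for suitable loads, limits and bidder locations. The ratios $0.76$ and $0.92$ reported in~\cite{kk} would give smaller coefficients. However, they are minima over sampled bids on fixed systems, so they can only overestimate the ratio required in~\eqref{eq:old}.

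\section{Conclusion}

For linearly constrained markets with separable convex operator costs and portfolio bids, we identified the best coefficient in the bound on collusion and shill bidding that holds for all instances on a network. We found its exact worst-case value for zonal markets in which the competitors' units have bounded size but arbitrary prices. For nodal markets with convex units, we obtained a sharp bound from the topology of the grid. Both bounds are independent of the number of bidders and identities, and both include the welfare loss.

Our results do not cover all-or-nothing bids that link several types, such as block orders over several hours. They also give no explicit coefficient for indivisible units under DC power flow constraints. These two cases remain open.

\appendix
\section{Proof of Proposition~\ref{prop}}

\begin{proof}
(i) We adapt the ordering argument commonly used to prove Lambert's bound. Start from the sum $0$ and add terms of $Q$ one at a time. The current sum is always at most $\alpha$ or at least $\beta$. If it is at most $\alpha$, add an unused positive term. One exists because $\Sigma Q>\alpha$. If it is at least $\beta$, add an unused negative term, and stop if there is none.

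No current sum exceeds $\alpha+\Delta$. Exactly $n+1$ of them are at least $\beta$, namely one before each negative term and the final one. They are distinct, since the terms added between two equal sums would sum to zero. Hence, $[\beta,\alpha+\Delta]$ contains at least $n+1$ integers, that is, $\beta-\alpha\leq\Delta-n$.

(ii) Remove one negative term $-a$ and all $m$ ones from $Q$, and call the rest $Q'$. No subsum of $Q'$ lies in $[a-m,a]$, since it could be completed to zero by $-a$ and some of the ones. As $0$ is a subsum, $a-m\geq1$. Moreover, $\Sigma Q'=\Sigma Q+a-m>a-m$, so $\Sigma Q'\geq a+1$.

Let $\alpha$ be the largest subsum of $Q'$ below this interval, and let $\beta$ be the smallest one above it. Both lie in $[0,\Sigma Q']$, and part (i) gives
\[
m+2\leq\beta-\alpha\leq\Delta-(n-1).
\]
Thus, $n+m\leq\Delta-1$. Equality forces $\alpha=a-m-1$ and $\beta=a+1$. Then $\alpha+m-a=-1$ and $\beta-a=1$ are subsums of $Q$.

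(iii) The claim is clear for $n=1$. For $n\geq2$, deleting one negative term leaves a zero-sum-free multiset with a positive sum. Part (ii) gives $n-1+m\leq\Delta-1$.

(iv) Remove a sub-multiset with the smallest positive sum. This sum is at most $\Delta$ by part (i), and it equals $1$ if $1$ is a subsum. The remainder is zero-sum-free and has a nonnegative sum. It is therefore empty or has a positive sum, and we repeat the step until nothing is left.
\end{proof}

\end{document}
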